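# Optimal Acceleration for Sectorial Mixed Variational Inequalities and Their Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed variational inequalities governed by a nonlinear Lipschitz mapping whose derivatives have numerical range in a sector of fixed half-angle $\theta\in(0,\pi/2)$. No potential is assumed. We give an algorithm which, whenever a solution exists, reaches residual $O(N^{-2+2\theta/\pi})$ with $N$ evaluations of the mapping and of the resolvent. Under strong monotonicity with condition number $\kappa$, it reaches relative accuracy $\varepsilon$ with $O(\kappa^{\pi/(2\pi-2\theta)}\log(1/\varepsilon))$ evaluations. The constants depend on $\theta$. Both orders are optimal among deterministic methods in infinite dimension. In particular, the optimal residual for $m$-cyclically monotone Lipschitz mappings, with $m\ge3$ fixed, is of order $N^{-2+2/m}$. The same optimal power of the condition number is obtained for the system of Kim and Kim with strongly monotone sectorial mappings, under an explicit bound on its parameters.

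*Keywords:* System of mixed variational inequalities, sectorial mapping, cyclic monotonicity, acceleration, oracle complexity

*Mathematics Subject Classification:* 49J40, 47H05, 90C60

## 1. Introduction and Preliminaries

Variational inequalities describe equilibria that need not minimize any function. The lack of a potential has a computational price. For the Lipschitz gradient of a convex function, $N$ evaluations give a residual of order $N^{-2}$, and a problem with condition number $\kappa$ takes about $\sqrt\kappa\log(1/\varepsilon)$ evaluations [14], [19]. For a general monotone Lipschitz mapping, the corresponding orders are $N^{-1}$ and $\kappa\log(1/\varepsilon)$ [9], [20], [23].

In 1999, Verma [22] considered a system of two coupled variational inequalities. In 2004, Kim and Kim [13] treated its mixed version by a contraction argument and a Mann iteration. Their estimate uses only strong monotonicity and Lipschitz continuity, and at best it gives $\kappa^2\log(1/\varepsilon)$ iterations. It cannot distinguish a nearly symmetric mapping from a nearly skew one.

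The classical measures of symmetry are $m$-cyclic monotonicity and angle-boundedness [2], [4], [7]. For linear equations, the effect of the spectrum on the best convergence rate is well understood [11], [21], and this theory gives local results for smooth games [3]. Chen, Lan and Ouyang [10], and recently Lee, Ryu and Yun [15], obtained global acceleration when a gradient part and a monotone remainder can be evaluated separately. For a fixed angle, the remainder can be comparable to the whole mapping, and their bounds then have the general monotone order. To our knowledge, no better global order was known for nonlinear $m$-cyclically monotone or angle-bounded mappings.

In this paper, we determine the optimal orders for these classes. They are the middle three rows of the following table.

| Lipschitz mapping | Residual after $N$ evaluations | Evaluations to halve the error under strong monotonicity |
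|---|---|---|
| monotone | $N^{-1}$ | $\kappa$ |
| $3$-cyclically monotone | $N^{-4/3}$ | $\kappa^{3/4}$ |
| $m$-cyclically monotone | $N^{-2+2/m}$ | $\kappa^{m/(2m-2)}$ |
| $\theta$-sectorial | $N^{-2+2\theta/\pi}$ | $\kappa^{\pi/(2\pi-2\theta)}$ |
| convex gradient | $N^{-2}$ | $\kappa^{1/2}$ |

The main difficulty is that there are no function values from which to build a Lyapunov function. We replace them by an inequality obtained by spanning a harmonic surface over the iterates (Theorem 3.2). Harmonic extension is a standard way to treat the half-Laplacian; see [8]. The resulting inequality is used as a multiplier, in the manner of Zames and Falb [24], Megretski and Rantzer [17], and Lessard, Recht and Packard [16].

Let $H$ be a real Hilbert space, let $S,T:H\to H$, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Write $J_\varphi^\tau=(I+\tau\partial\varphi)^{-1}$. Given $\rho,\gamma>0$, the system of [13] asks for $x^*,y^*\in H$ such that

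$$\begin{cases}\langle\rho Sy^*+x^*-y^*,x-x^*\rangle\ge\rho\varphi(x^*)-\rho\varphi(x),&\forall x\in H,\\ \langle\gamma Tx^*+y^*-x^*,x-y^*\rangle\ge\gamma\varphi(y^*)-\gamma\varphi(x),&\forall x\in H.\end{cases}\tag{1}$$

The four mappings of [13, Lemma 1.5] enter only through two sums, which we call $S$ and $T$. Two special cases will be used.

(I) If $S=T$, then $(x^*,x^*)$ solves (1) exactly when $x^*$ solves the mixed variational inequality

$$\langle Tx^*,x-x^*\rangle\ge\varphi(x^*)-\varphi(x),\qquad\forall x\in H.\tag{2}$$

The *residual* of a point $y$ in (2) is $\operatorname{res}(y)=\operatorname{dist}(0,Ty+\partial\varphi(y))$.

(II) If also $\varphi=0$, then (2) is the equation $Tx^*=0$.

Throughout, $\theta\in(0,\pi/2)$ is fixed, and

$$\beta=1-\frac{2\theta}{\pi}\in(0,1),\qquad \nu=\frac1{1+\beta}=\frac{\pi}{2\pi-2\theta}\in\Big(\frac12,1\Big).$$

The letters $c,C$ denote positive constants depending only on $\theta$, and $\asymp$ means equality up to such constants. The inner product of the complexification of $H$ is linear in its first argument. We use the basic theory of monotone operators [5]. We also use Rademacher's theorem: a Lipschitz map from an open subset of $\mathbb R^d$ to $H$ is differentiable almost everywhere [6].

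**Definition 1.1.** A mapping $T$ is *$k$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge k\|x-y\|^2$, and *$s$-Lipschitz* if $\|Tx-Ty\|\le s\|x-y\|$, for all $x,y$. Here $k,s>0$, and we put $\kappa=s/k$. It is *$m$-cyclically monotone* if

$$\sum_{j=1}^m\langle Tx_j,x_j-x_{j+1}\rangle\ge0\qquad\text{whenever }x_{m+1}=x_1.$$

It is *angle-bounded with constant $a$* if $\langle Tx-Tz,z-y\rangle\le a\langle Tx-Ty,x-y\rangle$ for all $x,y,z$.

**Definition 1.2.** A Lipschitz mapping $T$ is *$\theta$-sectorial* if, whenever $x,u,v\in H$ and $(t_1,t_2)\mapsto T(x+t_1u+t_2v)$ is differentiable at $0$, its partial derivatives $T'u$, $T'v$ satisfy

$$|\langle T'u,v\rangle-\langle T'v,u\rangle|\le\tan\theta\,\big(\langle T'u,u\rangle+\langle T'v,v\rangle\big).\tag{3}$$

Inequality (3) says that $\langle T'u+iT'v,u+iv\rangle$ lies in the closed sector $|\arg\zeta|\le\theta$. For a Gâteaux differentiable Lipschitz mapping, it means that every derivative has numerical range in this sector.

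**Lemma 1.3.** *A Lipschitz mapping $T$ is $\theta$-sectorial in each of the following cases:*

(i) *$T$ is $m$-cyclically monotone, $m\ge3$, and $\theta=\pi/m$;*

(ii) *$T$ is angle-bounded with constant $1/(4\cos^2\theta)$;*

(iii) *$T=B^*T_0B$, where $B$ is a bounded linear map into a Hilbert space, and $T_0$ is $k_0$-strongly monotone and $s_0$-Lipschitz with $\cos\theta\le k_0/s_0$.*

*For continuous affine mappings, the converses of* (i) *and* (ii) *hold.*

**Proof.** At a point as in Definition 1.2, put $b(u,v)=\langle T'u,v\rangle$.

(i) Use the cycle $x_j=x+\epsilon(u\cos j\alpha+v\sin j\alpha)$ with $\alpha=\pm2\pi/m$. Divide by $\epsilon^2$ and let $\epsilon\to0$. This gives

$$(1-\cos\alpha)\big(b(u,u)+b(v,v)\big)\ge\sin\alpha\,\big(b(u,v)-b(v,u)\big),$$

which is (3). Conversely, let $T$ be affine with sectorial linear part $L$. The discrete Fourier transform writes a cyclic sum as a sum of terms $\operatorname{Re}[(1-\zeta)\langle Lz,z\rangle]$ with $\zeta^m=1$. These are nonnegative, because $|\arg(1-\zeta)|\le\pi/2-\pi/m$ for $\zeta\ne1$.

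(ii) The same limiting argument gives $b(p,q)\le b(p+q,p+q)/(4\cos^2\theta)$ for $p,q\in\operatorname{span}\{u,v\}$. For $p=(u\pm v\tan\theta)/2$ and $q=u-p$, this is (3). For affine mappings the computation is reversible.

(iii) Let $P,Q$ be difference quotients of $T_0$ at $Bx$ in the directions $Bu,Bv$. Put $\zeta=\langle P+iQ,Bu+iBv\rangle$ and $\varrho=\|Bu\|^2+\|Bv\|^2$. Then $\operatorname{Re}\zeta\ge k_0\varrho$ and $|\zeta|\le s_0\varrho$. Passing to the limit gives (3). □

The linear case of (i) is due to Asplund [2]. Case (iii) includes discretizations of $-\operatorname{div}a(\nabla u)$ with a strongly monotone Lipschitz field $a$. There the angle is independent of the mesh, while $\kappa$ grows under refinement.

The next lemma is of Baillon–Haddad type [4].

**Lemma 1.4.** *If $T$ is $\theta$-sectorial and $s$-Lipschitz, then*

$$\langle Tx-Ty,x-y\rangle\ge\frac{\cos^2\theta}{s}\|Tx-Ty\|^2,\qquad\forall x,y\in H.$$

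**Proof.** Put $u=x-y$ and $v=Tx-Ty$. Consider a point of differentiability of $(t_1,t_2)\mapsto T(y+t_1u+t_2v)$, and let $b_+$ and $b_-$ be the symmetric and antisymmetric parts of $b$. By (3), $b_+$ is positive semidefinite. Rescaling the vectors in (3) gives $b_-(u,v)^2\le\tan^2\theta\,b(u,u)b(v,v)$. Replacing $v$ by $v-tu$ and minimizing over $t$ improves this to

$$b_-(u,v)^2\le\tan^2\theta\,\big(b(u,u)b(v,v)-b_+(u,v)^2\big).$$

The Cauchy–Schwarz inequality now yields

$$\cos^2\theta\,b(u,v)^2\le b(u,u)b(v,v)\le s\|v\|^2b(u,u).$$

Integrate over $t_1\in[0,1]$ for almost every $t_2$, use Jensen's inequality, and let $t_2\to0$. We obtain $\cos^2\theta\,\|v\|^4\le s\|v\|^2\langle v,u\rangle$. □

## 2. Existence and Uniqueness

This section reduces the system (1) to sectorial problems of the form (2).

**Theorem 2.1.** *Let $S,T$ be $\theta$-sectorial, with strong monotonicity constants $k_1,k_2$ and Lipschitz constants $s_1,s_2$. If*

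$$\lambda:=\frac{\rho s_1+\gamma s_2}{\cos^2\theta}<4,\tag{4}$$

*then* (1) *has exactly one solution.*

**Proof.** Put $\mu_*=\min\{\rho k_1,\gamma k_2\}$. For $z=(x,y)\in H\times H$ and $w\in H$, define

$$\mathcal T_wz=(x-y+\gamma Tx+w,\ y-x+\rho Sy-w),$$

$$\Phi(z)=\rho\varphi(x)+\gamma\varphi(y),\qquad f(z)=\rho Sy-\gamma Tx.$$

Then $z$ solves (1) if and only if $0\in\mathcal T_{f(z)}z+\partial\Phi(z)$.

Up to a constant, $\mathcal T_w$ is the sum of $(\gamma T,\rho S)$ and a positive semidefinite self-adjoint operator. Hence it is $\theta$-sectorial. It is also $\mu_*$-strongly monotone and $6$-Lipschitz. So $\mathcal T_w+\partial\Phi$ has a unique zero $\bar z(w)$.

For $z'=(x',y')$, set

$$Q(z,z')=\gamma\langle Tx-Tx',x-x'\rangle+\rho\langle Sy-Sy',y-y'\rangle.$$

Strong monotonicity, Lemma 1.4 and the Cauchy–Schwarz inequality give

$$\mu_*\|z-z'\|^2\le Q(z,z'),\qquad\|f(z)-f(z')\|^2\le\lambda Q(z,z').\tag{5}$$

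Let $r\in\mathcal T_wz+\partial\Phi(z)$, $z'=\bar z(w')$ and $e=(x-y)-(x'-y')$. Monotonicity of $\partial\Phi$ gives

$$\|e\|^2+Q(z,z')\le\|w-w'\|\|e\|+\|r\|\|z-z'\|.$$

Therefore $Q\le\frac14\|w-w'\|^2+\|r\|\sqrt{Q/\mu_*}$, and so

$$\sqrt{Q(z,\bar z(w'))}\le\tfrac12\|w-w'\|+\|r\|/\sqrt{\mu_*}.\tag{6}$$

By (5) and (6) with $r=0$, the map $f\circ\bar z$ is a contraction with constant $\sqrt\lambda/2$. Its fixed points correspond bijectively to the solutions of (1). □

## 3. An Inequality for Sectorial Mappings

We prove the inequality first for curves and then for sequences. Put

$$M_0(\omega)=|\omega|\sin\theta+i\omega\cos\theta=|\omega|e^{i(\beta\pi/2)\operatorname{sgn}\omega}.$$

For $x\in L^2(\mathbb R;H)$, write $\hat x(\omega)=\int x(t)e^{-i\omega t}dt$. Let $\mathcal H=H^{1/2}(\mathbb R;H)$ be the space of those $x\in L^2$ for which

$$[x]^2:=\frac1{2\pi}\int_{\mathbb R}|\omega|\|\hat x\|^2d\omega=\frac1{2\pi}\iint\frac{\|x(t)-x(t')\|^2}{(t-t')^2}\,dt\,dt'\tag{7}$$

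is finite. On $\mathcal H$, define the real bilinear form

$$\mathcal B(x,g)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big[M_0\langle\hat x,\hat g\rangle\big]d\omega.$$

Since $|M_0|=|\omega|$, we have

$$\mathcal B(x,x)=\sin\theta\,[x]^2,\qquad|\mathcal B(x,g)|\le\min\big\{[x][g],\ \|x'\|_2\|g\|_2,\ \|x\|_2\|g'\|_2\big\}.\tag{8}$$

**Lemma 3.1.** *Let $E$ be $\theta$-sectorial with $E0=0$. For every $x\in\mathcal H$, we have $E\circ x\in\mathcal H$ and $\mathcal B(x,E\circ x)\ge0$.*

**Proof.** The first assertion follows from (7). Suppose first that $\hat x$ is smooth with compact support in $\mathbb R\setminus\{0\}$. For $y\ge0$, put

$$X(t,y)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega t-|\omega|y}\hat x(\omega)\,d\omega,\qquad Y=E\circ X.$$

The map $X$ is harmonic and decreases rapidly with all its derivatives. The map $Y$ is Lipschitz and decreases rapidly with its gradient. Integration by parts in the upper half-plane gives

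$$\iint\big(\langle Y_t,X_t\rangle+\langle Y_y,X_y\rangle\big)=-\int_{\mathbb R}\langle Ex(t),X_y(t,0)\rangle\,dt,$$

$$\iint\big(\langle Y_t,X_y\rangle-\langle Y_y,X_t\rangle\big)=\int_{\mathbb R}\langle Ex(t),x'(t)\rangle\,dt.$$

Multiply these identities by $\sin\theta$ and $\cos\theta$, respectively, and add them. The right side is $\mathcal B(x,E\circ x)$.

Consider a point where $Y$ is differentiable. Since $E$ is Lipschitz, the map $(t_1,t_2)\mapsto E(X+t_1X_t+t_2X_y)$ is differentiable at $0$, with partial derivatives $Y_t,Y_y$. By (3), the combined integrand on the left is nonnegative there. This proves the inequality for such $x$.

These functions are dense in $\mathcal H$. If $x_j\to x$ in $\mathcal H$, then $E\circ x_j$ is bounded in $\mathcal H$ and converges to $E\circ x$ in $L^2$. Hence it converges weakly in $\mathcal H$, and $\mathcal B(x_j,E\circ x_j)\to\mathcal B(x,E\circ x)$. □

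An algorithm knows $E$ only at its iterates. We therefore join the iterates by a curve chosen so that the unknown intermediate values of $E$ drop out of $\mathcal B$.

For $x\in\ell^2(\mathbb Z;H)$, write $\xi=e^{-i\omega}$, $\hat x=\sum_nx_n\xi^n$ and $(\Delta x)_n=x_{n+1}-x_n$. In the rest of this section and in Section 4, an integral without limits means $\frac1{2\pi}\int_{-\pi}^\pi\cdots\,d\omega$.

**Theorem 3.2.** *There is a measurable function $M:[-\pi,\pi]\to\mathbb C$, depending only on $\theta$, such that*

$$|M(\omega)-M_0(\omega)|\le C\omega^2\tag{9}$$

*and*

$$\int\operatorname{Re}\big[M\langle\hat x,\hat g\rangle\big]\ge0\tag{10}$$

*for all $x,g\in\ell^2(\mathbb Z;H)$ of either of the following kinds:*

(a) *$g_n=Ex_n$, where $E$ is $\theta$-sectorial and $E0=0$;*

(b) *$g_n\in\partial\psi(x_n)$, where $\psi$ is proper, convex and lower semicontinuous, and $0\in\partial\psi(0)$.*

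**Proof.** Let $Px$ be the continuous function that equals $x_n$ on $I_n=[n,n+\frac12]$ and is affine between consecutive intervals. Then $Px\in\mathcal H$ and $\|(Px)'\|_2=\sqrt2\|\Delta x\|_2$.

Let $V\subset\mathcal H$ be the closed subspace of functions vanishing almost everywhere on $\bigcup_nI_n$. Restricting (7) to $t\in[n,n+1]$ and $t'\in I_n$, and summing over $n$, gives

$$\|z\|_2^2\le4\pi[z]^2,\qquad z\in V.$$

Thus $\mathcal B$ is bounded and coercive on $V$. By the Lax–Milgram lemma, there is a unique $Zx\in V$ with

$$\mathcal B(Px+Zx,z)=0,\qquad\forall z\in V.\tag{11}$$

Taking $z=Zx$ and using (8), we obtain $\|Zx\|_2\le C\|\Delta x\|_2$. A second use of (8) gives

$$|\mathcal B(Zx,Pg)|\le C\|\Delta x\|_2\|\Delta g\|_2,\qquad\forall x,g\in\ell^2.\tag{12}$$

By uniqueness, $Z$ is linear and commutes with integer shifts. It also acts on each coordinate in an orthonormal basis of $H$ by the same scalar operator. Hence the form in (12) equals $\int\operatorname{Re}[M_1\langle\hat x,\hat g\rangle]$ for a scalar Fourier multiplier $M_1$ depending only on $\theta$. Localizing (12) in frequency shows that $|M_1|\le C|1-\xi|^2\le C\omega^2$.

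Next, $Px=\sum_nx_n\phi(\cdot-n)$ for a trapezoid $\phi$ with

$$|\hat\phi(\omega)|=\left|\frac{\sin(\omega/2)}{\omega/2}\cdot\frac{\sin(\omega/4)}{\omega/4}\right|.$$

So the form $\mathcal B(Px,Pg)$ has the multiplier

$$M_2(\omega)=\sum_{j\in\mathbb Z}M_0(\omega+2\pi j)\,|\hat\phi(\omega+2\pi j)|^2.$$

The term $j=0$ is $M_0(\omega)+O(|\omega|^3)$. Every other term has modulus at most $C\omega^2|j|^{-3}$. Thus $M=M_1+M_2$ satisfies (9), and the left side of (10) equals $\mathcal B(Px+Zx,Pg)$.

In case (a), put $\tilde x=Px+Zx$. This curve equals $x_n$ on $I_n$, so $E\circ\tilde x-Pg\in V$. By (11) and Lemma 3.1,

$$\mathcal B(\tilde x,Pg)=\mathcal B(\tilde x,E\circ\tilde x)\ge0.$$

In case (b), the pairs $(x_n+\epsilon g_n,g_n)$ lie in the graph of the Yosida approximation of $\partial\psi$ with parameter $\epsilon$. This is the Lipschitz gradient of a convex function, and it vanishes at $0$. It is $\theta$-sectorial by Lemma 1.3(i), applied with $\pi/m\le\theta$. Use case (a) and let $\epsilon\to0$. □

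## 4. Algorithms and Convergence

We first solve a regularized form of (2). A recursion then solves (2) itself, and an outer loop solves (1).

Let $T$ be $\theta$-sectorial and $s$-Lipschitz. Put

$$\tau=\frac{\cos^2\theta}{s},\qquad Dx=x-J_\varphi^\tau(x-\tau Tx).$$

The zeros of $D$ are the solutions of (2), and

$$Dx-\tau Tx\in\tau\partial\varphi(x-Dx).\tag{13}$$

For two points $x,y$, put $g=Dx-Dy$ and $d=\tau(Tx-Ty)$. Lemma 1.4 gives $\langle x-y,d\rangle\ge\|d\|^2$, and (13) gives $\langle x-y-g,g-d\rangle\ge0$. Adding these, we get

$$\langle x-y,g\rangle\ge\|g\|^2-\langle g,d\rangle+\|d\|^2\ge\tfrac12\|g\|^2+\tfrac12\|d\|^2.\tag{14}$$

In particular, $D$ is monotone and $2$-Lipschitz, and $I-D$ is nonexpansive.

A *regularization of weight $\mu\ge0$* is a mapping $Rx=Dx+\mu(x-\bar x)$ with $\bar x\in H$. It has a unique zero if $\mu>0$.

For $0<\delta\le\frac12$, put $W=1-(1-\delta)\xi$ and

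$$G(\xi)=\frac1{2W}-\frac12+\frac{h\,\xi}{W^{1+\beta}}=\sum_{j\ge1}\alpha_j\xi^j,$$

so that

$$\alpha_j=\frac{(1-\delta)^j}{2}+h\binom{j-1+\beta}{j-1}(1-\delta)^{j-1}>0.$$

The constants $h>0$ and $C_0\ge1$ used here and below depend only on $\theta$. They are fixed in the proof of Lemma 4.2. The number $1/G(1)$ increases continuously with $\delta$. Its range is an interval $(0,\mu_0]$, and $1/G(1)\asymp\delta^{1+\beta}$. Fix once and for all a $C^2$ function $\chi$ supported in $[0,3]$ and equal to $1$ on $[1,2]$.

**Algorithm 4.1.** *The data are a regularization $R$ of weight $\mu\in(0,4]$ and a point $a\in H$.*

*If $\mu\le\mu_0$, choose $\delta$ with $G(1)=1/\mu$. Put $\ell=\lceil C_0/\delta\rceil$ and $\bar u=-Ra/\mu$. Compute*

$$x_n=\chi(n/\ell)\,\bar u-\sum_{j=1}^n\alpha_j\big(D(a+x_{n-j})-Da\big),\qquad0\le n<2\ell,\tag{15}$$

*and return $a+\frac1\ell\sum_{n=\ell}^{2\ell-1}x_n$.*

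*If $\mu>\mu_0$, start from $a$, apply the map $x\mapsto x-Rx/(1+\mu)$ exactly $\lceil\log256/\log(1+\mu_0)\rceil$ times, and return the result.*

**Lemma 4.2.** *The constants $h,C_0$ can be chosen so that Algorithm 4.1 uses at most $C\mu^{-\nu}$ evaluations of $D$ and returns a point within distance $\|Ra\|/(256\mu)$ of the zero of $R$.*

**Proof.** If $\mu>\mu_0$, the iterated map is a contraction with constant $1/(1+\mu)$, and $a$ is within $\|Ra\|/\mu$ of the zero. So assume $\mu\le\mu_0$. We use repeatedly that

$$|W|\asymp\delta+|\omega|,\qquad\delta\le\operatorname{Re}W\le|W|\le2,\qquad\operatorname{Re}(1/W)\ge\tfrac12.$$

*Step 1: an inequality for $D$.* For any $x\in\ell^2(\mathbb Z;H)$, put

$$g_n=D(a+x_n)-Da,\qquad d_n=\tau\big(T(a+x_n)-Ta\big).$$

Theorem 3.2(a) applies to $(x,d)$. By (13), the pairs $(x_n-g_n,g_n-d_n)$ lie in a translate of the graph of $\tau\partial\varphi$ that passes through the origin. So Theorem 3.2(b) applies to them. The sum of the two inequalities is

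$$\int\operatorname{Re}\Big[M\big(\langle\hat x,\hat g\rangle-\|\hat g\|^2+\langle\hat g,\hat d\rangle\big)\Big]\ge0.\tag{16}$$

For a constant $K\ge1$, put

$$\Lambda=K\big(|1-\xi|^2+\delta|\omega|\big)\asymp K|\omega||W|.$$

On $[-\pi,\pi]$ we have $|\omega|=\frac2\pi\sum_{j=1,3,5,\dots}j^{-2}|1-\xi^j|^2$. Thus $\Lambda$ is a nonnegative combination of the functions $|1-\xi^j|^2$. Summing (14) over the pairs $a+x_n$, $a+x_{n-j}$ with these weights gives

$$\int\Lambda\Big(\operatorname{Re}\langle\hat x,\hat g\rangle-\tfrac12\|\hat g\|^2-\tfrac12\|\hat d\|^2\Big)\ge0.$$

Add this to (16) and use $|M|\|\hat g\|\|\hat d\|\le\frac\Lambda2\|\hat d\|^2+\frac{|M|^2}{2\Lambda}\|\hat g\|^2$. We obtain

$$\int\operatorname{Re}\big[(M+\Lambda)\langle\hat x,\hat g\rangle\big]\ge\int\Big(\operatorname{Re}M+\frac\Lambda2-\frac{|M|^2}{2\Lambda}\Big)\|\hat g\|^2.\tag{17}$$

*Step 2: choice of $K$ and $h$.* For $t\in[0,1]$, let $G_t$ be $G$ with $th$ in place of $h$. If $\hat x=\hat u-G_t\hat g$ with $x,u\in\ell^2$, then (17) gives

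$$\int\Sigma_t\|\hat g\|^2\le\int|M+\Lambda|\,\|\hat u\|\|\hat g\|,\tag{18}$$

where

$$\Sigma_t=\frac12\operatorname{Re}\frac MW+\frac12\operatorname{Re}M+\frac\Lambda2\operatorname{Re}\frac1W-\frac{|M|^2}{2\Lambda}+th\operatorname{Re}\frac{(M+\Lambda)\xi}{W^{1+\beta}}.$$

For $0<\omega<\pi$, write $\arg W=\pi/2-\vartheta$ with $0<\vartheta<\pi/2$. Then $\sin\vartheta\ge\delta/|W|$. Since $\arg M_0=\pi/2-\theta=\beta\pi/2$, we have

$$\operatorname{Re}\frac{M_0}W=\frac{|\omega|}{|W|}\cos(\vartheta-\theta)\ge\min\{\sin\theta,\cos\theta\}\frac{|\omega|}{|W|},$$

$$\operatorname{Re}\frac{M_0}{W^{1+\beta}}=\frac{|\omega|\sin((1+\beta)\vartheta)}{|W|^{1+\beta}}\ge\sin\theta\,\frac{\delta|\omega|}{|W|^{2+\beta}}.$$

The last step uses $\sin((1+\beta)\vartheta)\ge\sin\vartheta\cos(\beta\vartheta)\ge\sin\vartheta\sin\theta$. By conjugation, both lower bounds also hold for negative $\omega$.

By (9), the first four terms of $\Sigma_t$ have sum at least

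$$\Big(c-\frac CK\Big)\frac{|\omega|}{|W|}-C|\omega|+cK|\omega||W|,$$

with $c,C$ independent of $K$ and $\delta$. By the arithmetic–geometric mean inequality, we can fix $K=K(\theta)$ so large that this is at least $\frac c2|\omega|/|W|$.

With $K$ fixed, $|(M+\Lambda)\xi-M_0|\le C|\omega||W|$. Hence replacing $(M+\Lambda)\xi$ by $M_0$ changes the last term of $\Sigma_t$ by at most $Ch|\omega|/|W|$. Fixing $h=h(\theta)$ small enough, we conclude that

$$\Sigma_t\ge c\,\frac{|\omega|}{|W|}+c\,t\,\frac{\delta|\omega|}{|W|^{2+\beta}},\qquad0\le t\le1.\tag{19}$$

*Step 3: square summability.* We use the continuation argument of [17]. Consider sequences vanishing for $n<0$. For any input $u$, the relation $x=u-G_t*g$, with $g_n=D(a+x_n)-Da$, defines $x$ recursively. Here $*$ denotes convolution with the coefficients of $G_t$. Call $t$ *stable* if $u\in\ell^2$ always implies $x\in\ell^2$.

The value $t=0$ is stable. Indeed, in that case

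$$x_{n+1}=(1-\delta)(x_n-\tfrac12g_n)+u_{n+1}-(1-\delta)u_n,$$

and $\|x_n-\frac12g_n\|\le\|x_n\|$ by (14).

Suppose that $t$ is stable and $u\in\ell^2$. Summing $\langle x_n,g_n\rangle\ge\frac12\|g_n\|^2$ gives

$$\int\big(\tfrac12+\operatorname{Re}G_t\big)\|\hat g\|^2\le\|u\|_2\|g\|_2.\tag{20}$$

For fixed $\delta$, we have $\operatorname{Re}G_t\ge0$ on a neighborhood of $\omega=0$ that does not depend on $t$. Outside this neighborhood, $\Sigma_t$ is bounded below by a positive constant, by (19). Adding a small multiple of (20) to (18), we get $\|g\|_2\le\Gamma\|u\|_2$, where $\Gamma$ depends only on $\theta$ and $\delta$. The recursion is causal. Therefore the same bound holds for arbitrary inputs in the truncated norms $\|\cdot\|_{2,n}$, which involve only the indices $0,\dots,n$.

A trajectory for $t'$ with input $u$ is a trajectory for $t$ with input $u-(G_{t'}-G_t)*g$. Hence

$$\|g\|_{2,n}\le\Gamma\|u\|_2+\Gamma|t'-t|\,h\,\delta^{-1-\beta}\|g\|_{2,n}.$$

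It follows that $t'$ is stable whenever $|t'-t|\le\delta^{1+\beta}/(2\Gamma h)$. After finitely many such steps, $t=1$ is stable. The constant $\Gamma$ is not used again.

*Step 4: the error estimate.* For the analysis, continue (15) for all $n\ge0$. Its input is $u_n=\chi(n/\ell)\bar u$, and $x,g\in\ell^2$ by Step 3.

Let $p_n$ be the solution of

$$p_n+\mu^{-1}\big(D(a+p_n)-Da\big)=u_n,$$

and put $v_n=u_n-p_n$. For $\ell\le n\le2\ell$, the point $a+p_n$ is the zero of $R$. Since $D$ is monotone, $v_n$ is a nonexpansive function of $u_n$ that vanishes at $0$.

We have $\|\Delta^ju\|_2^2\le C\ell^{1-2j}\|\bar u\|^2$ for $j=0,1,2$. The same bound therefore holds for $v$ when $j=0,1$. Using the Cauchy–Schwarz inequality and $\ell\ge1/\delta$, we obtain

$$\int\big(|\omega|+\delta^{-3}\omega^4\big)\|\hat u\|^2+\int\big(|\omega|+\delta^{-1}\omega^2\big)\|\hat v\|^2\le C\|\bar u\|^2.\tag{21}$$

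Put $\mathcal E=\int|\omega||W|^{-2-\beta}\|\hat g\|^2$. Use (18) and (19) with $t=1$, the bound $|M+\Lambda|\le C|\omega|$, and the Cauchy–Schwarz inequality. They give

$$\mathcal E\le C\delta^{-2}\int|\omega||W|^{2+\beta}\|\hat u\|^2\le C\delta^\beta\|\bar u\|^2.\tag{22}$$

The second inequality follows from (21) and $|W|^{2+\beta}\le C\delta^{\beta-1}(\delta^3+|\omega|^3)$.

Now let $e_n=g_n+\mu(x_n-u_n)$. Then

$$e_n=D(a+x_n)-D(a+p_n)+\mu(x_n-p_n),$$

so $\mu\|x_n-p_n\|^2\le\langle e_n,x_n-p_n\rangle$. Moreover,

$$\hat e=(1-\mu G)\hat g,\qquad\hat x-\hat p=\hat v-G\hat g.$$

The positive numbers $\mu\alpha_j$ have sum $1$, and $\sum_j j\mu\alpha_j=\mu G'(1)\le C/\delta$. Thus

$$|1-\mu G|\le\min\{2,C|\omega|/\delta\}\le C|\omega|/|W|.$$

Also $|G|\le C|W|^{-1-\beta}$. Parseval's identity now gives

$$\begin{aligned}\mu\sum_n\|x_n-p_n\|^2&\le C\int\frac{|\omega|}{|W|}\|\hat g\|\big(\|\hat v\|+|W|^{-1-\beta}\|\hat g\|\big)\\&\le C\mathcal E+C\int|\omega||W|^\beta\|\hat v\|^2\le C\delta^\beta\|\bar u\|^2.\end{aligned}$$

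The last step uses (21), (22) and $|W|^\beta\le C\delta^{\beta-1}(\delta+|\omega|)$.

Since $\mu\asymp\delta^{1+\beta}$, the squared error of the returned average is at most

$$\frac{C\|\bar u\|^2}{\ell\delta}\le\frac C{C_0}\|\bar u\|^2,$$

with $C$ independent of $C_0$. Choose $C_0\ge256^2C$. The number of evaluations is at most $2\ell\le C\mu^{-\nu}$. □

Lemma 4.2 converts a bound on the residual into a bound on the distance. The following recursion removes the need for a small initial residual, without losing a logarithm. It is related to the recursive regularizations of [1], [14].

**Algorithm 4.3.** *Let $\sigma>0$, let $R$ be a regularization of weight at most $\sigma/2$, and let $a\in H$. Define a point $\mathcal A(\sigma,R,a)$ as follows. If $\sigma\ge4$, return $a$. Otherwise, put $R_1x=Rx+\frac\sigma4(x-a)$ and*

1. *compute $a_1=\mathcal A(4\sigma,R_1,a)$;*
2. *compute $a_2$ by Algorithm 4.1 with data $R_1,a_1$;*
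3. *return $\mathcal A(4\sigma,R_1,a_2)$.*

The mapping $R_1$ is a regularization with weight in $[\sigma/4,3\sigma/4]$, so all these calls are defined. We can now prove the main result.

**Theorem 4.4.** *Let $T$ be $\theta$-sectorial and $s$-Lipschitz, and suppose that* (2) *has a solution $x^*$. For each $N\ge1$ there is $\sigma=\sigma(N,\theta)$ with the following property. For every $x_0\in H$, the points*

$$x=\mathcal A(\sigma,D,x_0),\qquad y=J_\varphi^\tau(x-\tau Tx)$$

*are computed with at most $N$ evaluations of each of $T$ and $J_\varphi^\tau$, and*

$$\operatorname{res}(y)\le\frac{C\,s\,\|x_0-x^*\|}{N^{2-2\theta/\pi}}.\tag{23}$$

**Proof.** We show by induction on the depth of the recursion that, for every zero $p$ of $R$,

$$\|R\,\mathcal A(\sigma,R,a)\|\le\sigma\|a-p\|.\tag{24}$$

For $\sigma\ge4$, this holds because $R$ has Lipschitz constant at most $2+\sigma/2\le\sigma$.

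Let $\sigma<4$. Put $\varrho=\|a-p\|$, and let $p_1$ be the zero of $R_1$. Monotonicity of $R$ gives $\langle a-p_1,p_1-p\rangle\ge0$, so $\|a-p_1\|\le\varrho$. Let $x$ be the returned point. The induction hypothesis, Lemma 4.2, and the induction hypothesis again give

$$\|R_1a_1\|\le4\sigma\varrho,\qquad\|a_2-p_1\|\le\frac{\varrho}{16},\qquad\|R_1x\|\le\frac{\sigma\varrho}4.$$

Since $R_1$ is $\sigma/4$-strongly monotone, $\|x-p_1\|\le\varrho$. Therefore $\|x-a\|\le2\varrho$, and

$$\|Rx\|\le\|R_1x\|+\frac\sigma4\|x-a\|\le\sigma\varrho.$$

This proves (24).

At depth $j$ there are at most $2^j$ calls of Algorithm 4.1, each of cost at most $C(4^j\sigma)^{-\nu}$. Since $\nu>1/2$, the total cost is at most $C_1\sigma^{-\nu}$ for some $C_1=C_1(\theta)$. Computing $y$ takes one more evaluation. Choose $\sigma=4$ if $N=1$, and $\sigma=(C_1/(N-1))^{1+\beta}$ otherwise.

Finally, (13) shows that $\tau^{-1}Dx+Ty-Tx\in Ty+\partial\varphi(y)$. Hence $\operatorname{res}(y)\le2\tau^{-1}\|Dx\|$, and (23) follows from (24). □

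Restarting gives the strongly monotone case.

**Theorem 4.5.** *Let $T$ be $\theta$-sectorial, $s$-Lipschitz and $k$-strongly monotone, and let $x^*$ be the solution of* (2)*. For $0<\varepsilon\le\frac12$, a point $y$ with $\|y-x^*\|\le\varepsilon\|x_0-x^*\|$ can be computed with at most*

$$C\kappa^{\pi/(2\pi-2\theta)}\log(1/\varepsilon)$$

*evaluations of $T$ and $J_\varphi^\tau$.*

**Proof.** We have $k\|y-x^*\|\le\operatorname{res}(y)$. So Theorem 4.4 with $N=\lceil(2C\kappa)^\nu\rceil$ halves the distance to $x^*$. Repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times. □

We return to the system (1), with the notation of Section 2.

**Algorithm 4.6.** *Put $\eta=(2-\sqrt\lambda)/8$ and $N=\lceil(6C/(\eta\mu_*))^\nu\rceil$, with $C$ as in* (23)*. Given $z_j\in H\times H$, apply the method of Theorem 4.4 to the pair $(\mathcal T_{f(z_j)},\Phi)$, with Lipschitz constant $6$, starting point $z_j$ and budget $N$. Let $z_{j+1}$ be its output.*

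Each resolvent of $\Phi$ consists of two resolvents of $\varphi$.

**Theorem 4.7.** *Under the assumptions of Theorem 2.1, the iterates of Algorithm 4.6 converge strongly to the solution $z^*$ of* (1)*, and*

$$\|z_j-z^*\|\le\frac2{\sqrt{\mu_*}}\Big(\frac{2+\sqrt\lambda}4\Big)^j\|z_0-z^*\|.$$

*In particular, relative accuracy $\varepsilon\le\frac12$ is reached with*

$$O\Big(\mu_*^{-\pi/(2\pi-2\theta)}\log\frac4{\mu_*\varepsilon}\Big)$$

*evaluations of $S$, $T$ and resolvents of $\varphi$. The implied constant depends only on $\theta$ and $\lambda$.*

**Proof.** Put $q_j=\sqrt{Q(z_j,z^*)}$ and $\bar z_j=\bar z(f(z_j))$. By (5) and (6), both $z_j$ and $\bar z_j$ are within $q_j/\sqrt{\mu_*}$ of $z^*$. By (23), the residual of $z_{j+1}$ in the inner problem is at most

$$\eta\mu_*\|z_j-\bar z_j\|\le2\eta\sqrt{\mu_*}\,q_j.$$

Another use of (5) and (6) gives

$$q_{j+1}\le\Big(\frac{\sqrt\lambda}2+2\eta\Big)q_j=\frac{2+\sqrt\lambda}4\,q_j.$$

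Condition (4) implies $q_0\le2\|z_0-z^*\|$, and the conclusion follows from (5). □

**Remark 4.8.** For the system (1), the result of [13] requires $\rho<2k_1/s_1^2$ and $\gamma<2k_2/s_2^2$. For a fixed angle, (4) allows $\rho\asymp1/s_1$ and $\gamma\asymp1/s_2$, and then $1/\mu_*$ is comparable to the larger condition number. Every strongly monotone Lipschitz mapping is sectorial for some angle. Our constants depend on that angle, however, so the gain in order concerns families in which the angle stays fixed. The algorithms use the values of $\theta$ and of the constants in the hypotheses, and (15) stores the past evaluations.

**Remark 4.9.** Let $A$ be a set-valued operator that is maximal monotone and $m$-cyclically monotone, with $m\ge3$, and that has a zero. The graph of $I-(I+A)^{-1}$ consists of the pairs $(y+g,g)$ with $g\in Ay$. So this mapping is $1$-Lipschitz and $m$-cyclically monotone. Theorem 4.4 then gives residual $O(N^{-2+2/m})$ from $N$ resolvents of $A$. For general maximal monotone operators, the accelerated proximal point method [12] gives $O(N^{-1})$.

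## 5. Optimality

The matching lower bounds hold already for affine mappings and $\varphi=0$. The proof combines a classical polynomial estimate (compare [11], [21]) with the resisting oracle of Nemirovsky [18].

A *deterministic method with $N$ evaluations* is given $x_0$. It chooses each of $N$ query points, and then its output, as an arbitrary function of the previous answers.

**Theorem 5.1.** *Let $H$ be infinite-dimensional, and let $\kappa=s/k>8$. For every deterministic method with $N\ge1$ evaluations, there is an affine, $\theta$-sectorial, $k$-strongly monotone and $s$-Lipschitz mapping $T$ with zero $x^*\ne x_0$, for which the output $y$ satisfies*

$$\|y-x^*\|\ge\big(1-(8/\kappa)^\nu\big)^N\|x_0-x^*\|.\tag{25}$$

*For the choice $\kappa=8(N+1)^{1+\beta}$, it also satisfies*

$$\|Ty\|\ge\frac{s\,\|x_0-x^*\|}{8e\,(N+1)^{2-2\theta/\pi}}.\tag{26}$$

**Proof.** We may assume $x_0=0$. Put

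$$\Psi(\xi)=k-\frac s8\,\frac{(1-\xi)^{1+\beta}}{\xi}.$$

On the unit circle, $\Psi-k=\frac s8(1-\bar\xi)(1-\xi)^\beta$. This number has modulus at most $s/2$ and lies in the sector of half-angle $(1-\beta)\pi/2=\theta$. Hence, on the circle,

$$|\arg\Psi|\le\theta,\qquad\operatorname{Re}\Psi\ge k,\qquad|\Psi|\le s.\tag{27}$$

The function $\Psi$ has a zero $\xi_0\in(0,1)$, and $1-\xi_0\le(8/\kappa)^\nu$. Let $\varpi$ be the Poisson probability measure of $\xi_0$ on the circle. Let $P$ be a polynomial of degree at most $N$ with $P(0)=1$. Then $\xi^NP(\Psi(\xi))$ is holomorphic in the disc and continuous on its closure, and it equals $\xi_0^N$ at $\xi_0$. Therefore

$$\int|P\circ\Psi|^2\,d\varpi\ge\xi_0^{2N}.\tag{28}$$

Consider the real Hilbert space $X=L^2(\varpi;\mathbb C)\oplus\mathbb R^{N+1}$. Let $f_0,\dots,f_N$ be the standard basis of the second summand. Let $L$ act as multiplication by $\Psi$ on the first summand and by $k$ on the second. Put $p=(1,0)$, $\bar Tx=L(x-p)$, $Y_0=\{0\}$ and

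$$Y_j=\operatorname{span}\{Lp,\dots,L^jp,\ f_0,\dots,f_{j-1}\}.$$

We construct a linear isometry $U:X\to H$ while the method runs. Suppose that $U$ is defined on $Y_j$ and the next query is $y_j$, where $0\le j<N$. Since $f_j\perp Y_j$, we can choose a unit vector $Uf_j\perp UY_j$ such that $y_j\in U(Y_j+\mathbb Rf_j)$. Extend $U$ isometrically to $Y_{j+1}$ and answer $U\bar TU^{-1}y_j$. This answer is defined, because $\bar T(Y_j+\mathbb Rf_j)\subset Y_{j+1}$.

In the same way, choose $Uf_N$ so that the output $y$ lies in $U(Y_N+\mathbb Rf_N)$. Then extend $U$ to $X$ and put

$$T=U\bar TU^*+k(I-UU^*).$$

This mapping agrees with all the answers given. By (27), it has the required properties. Its zero is the unit vector $x^*=Up$. The first component of $p-U^{-1}y$ has the form $P\circ\Psi$ with $P$ as above. So (28) gives (25).

Finally, (26) follows from (25), from $\|Ty\|\ge k\|y-x^*\|$, and from $(1-\frac1{N+1})^N\ge1/e$. □

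Combining Lemma 1.3 with Theorems 4.4, 4.5 and 5.1 gives the following result.

**Theorem 5.2.** *Let $H$ be infinite-dimensional and fix $m\ge3$. Consider solvable problems* (2) *with an $m$-cyclically monotone, $s$-Lipschitz mapping, and starting points within distance $\varrho$ of a solution. Up to factors depending only on $m$, the best worst-case residual of a deterministic method with $N$ evaluations of the mapping is*

$$s\varrho\,N^{-2+2/m}.$$

*If the mapping is also strongly monotone, $\kappa\ge32$ and $0<\varepsilon\le\frac12$, then the optimal number of evaluations for relative accuracy $\varepsilon$ is, up to such factors,*

$$\kappa^{m/(2m-2)}\log(1/\varepsilon).$$

*The corresponding statements, with exponents $-2+2\theta/\pi$ and $\pi/(2\pi-2\theta)$ and factors depending only on $\theta$, hold for $\theta$-sectorial mappings and for angle-bounded mappings with constant $1/(4\cos^2\theta)$.*

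**Remark 5.3.** In (1), take $\varphi=0$, $S=T$ and $\rho=\gamma=\cos^2\theta/s$. Then $\lambda=2$, $\mu_*=\cos^2\theta/\kappa$, and the solution is $(x^*,x^*)$ with $Tx^*=0$. By Theorem 5.1, no deterministic method can improve the power of $\mu_*$ in Theorem 4.7 in infinite dimension.
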